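\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ttl}[1]{\textbf{\textit{(#1).}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ec}{\mathcal E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{On the Critical Residual Factor for\\ Linearization by Spatial Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmed, Ahmed and Nozari obtain linear macroscopic dynamics for spatially mixing nonlinear networks when the sum of $N$ subsystems has variance of order $Nh(N)$, with a slowly varying \emph{residual factor} $h$. Local conservation, however, can make $h$ decay like a power of $N$. We ask how fast $h$ may decay before averaging stops linearizing. We consider bounded, finite-range, heterogeneous networks in $\R^d$, $d\ge2$, that are uniformly $\rho^*$-mixing at no particular rate, and whose subsystems neither cluster nor spread out by a power of $N$. We prove that \emph{the weak limit of the averaged dynamics is guaranteed to be linear if and only if $\liminf \log h(N)/\log N>-2/d$}. At and below this threshold, the average of uncoupled quadratic maps, with mixing initial conditions that depend on $N$, can follow any bounded centered process over any fixed horizon. For one infinite network averaged over all concentric balls the threshold moves: when $h(N)=N^{-a}$ with $0\le a<1$, linearity is guaranteed if and only if $a<3/d$. The main tool is a central limit theorem for bounded, nonstationary, uniformly $\rho^*$-mixing fields on cubes of side $L$ whose sums have variance at least $L^{d-2+\epsilon}$.
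\end{abstract}

\section{Introduction}

Macroscopic recordings of strongly nonlinear systems, notably the brain, are often described best by linear models~\cite{Noz}. Ahmed, Ahmed and Nozari~\cite{AAN} explain this by spatial averaging. If distant subsystems are weakly dependent, then consecutive population averages are asymptotically jointly Gaussian, and Gaussian regression is linear. Their theory normalizes the sum of $N$ states by $\sqrt{Nh(N)}$ and requires the residual factor $h$ to vary slowly.

This requirement leaves out networks in which neighboring fluctuations cancel. Suppose that the state of each node of $\Z^d$ is the net inflow of some bounded, mixing currents of vehicles, load or charge. The sum over a ball then involves only the currents across its surface, and its variance is $O(N^{1-1/d})$. A slowly varying $h$ gives the limit zero and says nothing about the signal that remains. Is that signal still linear? More generally, how much cancellation can linearization tolerate?

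The answer is governed by the cost of cutting a sum into pieces. A sharp cut through a region of diameter $L$ can create variance of order $L^{d-1}$, whereas a gradual cut need only create $L^{d-2+o(1)}$. A sum whose variance exceeds the latter by a power of $L$ can be split into nearly independent pieces. A smaller sum can be hidden in the network, so that no half of the subsystems carries appreciable information about it. Mixing then places no restriction on its law.

\subsubsection*{Literature Review}

The central limit theorems (CLTs) for $\rho^*$-mixing fields and arrays that need no mixing rate rely on nondegenerate variance. Bradley~\cite{Br92} treats stationary fields whose spectral density is positive at zero. Peligrad~\cite{Pe} assumes that the variance of the sum dominates the sum of the variances, up to a constant. Utev and Peligrad~\cite{UP} and Bradley and Tone~\cite{BT} treat nonstationary variables under conditions of the same kind. The spatial CLT of~\cite{AAN} allows a slowly varying correction and assumes a higher-moment bound on the normalized sums.

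Smaller variances have been handled using additional structure. In one dimension one can exploit the order of the variables, see Hafouta~\cite{Ha}. In any dimension, an arbitrary positive power of the volume suffices under finite-range dependence~\cite{Ja} or fast decay of correlations of all orders~\cite{BYY}. Recent CLTs for systems with suppressed fluctuations use conditions on higher correlations or cumulants~\cite{KY,CR}, or a decorated-lattice structure~\cite{FL}. The order $L^{d-2}$ is familiar as the variance of smooth statistics of stationary hyperuniform systems~\cite{KY}. To our knowledge, it has not been identified as the threshold for the CLT under a mixing condition.

Several of our tools have classical origins. Lemma~\ref{lem:cut} starts from the IMS localization identity~\cite{CFKS}. Averaging over random index sets is a standard device for $\rho^*$-mixing variables~\cite{Br92,BS}, and Lemma~\ref{lem:boot} uses Bernstein's blocking method. Lemma~\ref{lem:gauss}(iii) is a discrete relative of comparisons between the fractional Sobolev norms of $u$ and $|u|$~\cite{MN,VS}.

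\subsubsection*{Statement of Contributions}

\emph{First}, we prove a CLT for bounded, uniformly $\rho^*$-mixing fields in dimension $d\ge2$ whose sums have variance at least $L^{d-2+\epsilon}$ (Theorem~\ref{thm:clt}). It needs no stationarity, no mixing rate and no hypothesis on higher moments of sums. \emph{Second}, under the boundedness, density and mixing conditions of Assumption~\ref{as}, we characterize the residual factors that guarantee linearity. The critical factor is $N^{-2/d}$, and at or below it every bounded centered process over a fixed horizon is a possible macroscopic limit (Theorems~\ref{thm:lin} and~\ref{thm:univ}). \emph{Third}, for a single network averaged over concentric balls, as in~\cite[Sec.~5]{AAN}, we show that the factor $N^{-a}$, $0\le a<1$, guarantees linearity exactly when $a<3/d$ (Theorems~\ref{thm:ball} and~\ref{thm:ballneg}). Throughout, linearity refers to weak limits, as in Definition~\ref{def:lin}.

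\section{Notation}

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Distances and diameters use $|\cdot|$. For a random variable or vector, $\|\cdot\|_p$ is the $L^p$ norm. Also, $x_+=\max\{x,0\}$, $\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. Constants $C$ may change between lines. For a centered real variable $W$ and $u\in\R$, put
\[
\err_u(W)=\big|\E e^{\mathrm iuW}-e^{-u^2\var(W)/2}\big|.
\]
Taylor expansion gives $\err_u(W)\le |u|^3\E|W|^3$.

\section{Preliminaries: Mixing Fields}

\begin{definition}\ttl{$\rho^*$-mixing and envelopes}
The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two $\sigma$-algebras is the supremum of the correlations between square-integrable variables measurable with respect to them. For random vectors attached to positions in $\R^d$, let $\varrho^*(r)$ be the supremum of the maximal correlations between two subfamilies at distance at least $r>0$. An \emph{envelope} is a nonincreasing function $\varrho:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$, dominates $\varrho^*$, and tends to $0$ at infinity.
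\end{definition}

A \emph{field} will mean a family $(X_k)_{k\in\Z^d}$ of bounded centered real variables, only finitely many of which are nonzero. Its \emph{sum} is $\sum_kX_k$, and its \emph{diameter} is that of the set of nonzero sites.

We often form fields by \emph{grouping}. Suppose that variables at positions $r_i$ have envelope $\varrho$ and that $\pi:\R^d\to\R^{d'}$ is $c$-Lipschitz. If $X_k$ depends only on the variables with $\pi(r_i)\in k+[0,1)^{d'}$, then $(X_k)$ has envelope $\varrho((r-1)/c)$.

\begin{proposition}\ttl{Known properties of maximal correlation}\label{prop:known}
\begin{enumerate}
\item[(i)] If a field $(Y_j)$ has $\varrho^*(3)\le1/2$, then for $p\ge2$ and $I\subset\Z^d$,
\[
\E\Big|\sum_{j\in I}Y_j\Big|^p\le C_{p,d}\Big[\Big(\sum_{j\in I}\var Y_j\Big)^{p/2}+\sum_{j\in I}\E|Y_j|^p\Big].
\]
\item[(ii)] The maximal correlation of two jointly Gaussian vectors is the largest correlation between linear functions of them.
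\item[(iii)] If the $\sigma$-algebras $\mathcal A_n\vee\mathcal B_n$, $n\ge1$, are independent, then $\rho(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n)=\sup_n\rho(\mathcal A_n,\mathcal B_n)$.
\end{enumerate}
\end{proposition}

Part (i) is the Rosenthal inequality of~\cite{BS,UP}, applied to each residue class modulo $3$. Part (ii) is due to Kolmogorov and Rozanov~\cite{KR}. Part (iii) is the Cs\'aki--Fischer theorem, see~\cite{Br05}.

\section{Critical Residual Factor for General Averaging Schemes}

\subsection{Problem Formulation}

Let $d\ge2$. As in~\cite{AAN}, subsystem $i$ has a position $r_i\in\R^d$, a vector state $x_i$ and a noise input $w_i$, and evolves by a measurable rule
\[
x_i(t+1)=f_i\big(x_{\mathcal N_i}(t),w_i(t)\big),\qquad \mathcal N_i=\{j:\|r_i-r_j\|\le\tau\}.
\]
Fix $t$, and set $y_i=(x_i(t),w_i(t))$ and $z_i=(x_i(t+1),y_i)$. An \emph{averaging scheme} specifies, for each $N$ in some infinite set of integers, a network and a set $\mathcal I_N$ of $N$ of its subsystems. The state and noise dimensions are fixed. Given $h>0$, write
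\[
\bar z=\big(\bar x(t+1),\bar y\big)=\big(\bar x(t+1),\bar x(t),\bar w(t)\big)=\frac1{\sqrt{Nh(N)}}\sum_{i\in\mathcal I_N}(z_i-\E z_i).
\]

\begin{assumption}\ttl{Standing assumptions}\label{as}
\begin{enumerate}
\item[(H1)] The positions in $\mathcal I_N$ have diameter at most $N^{1/d+o(1)}$, and no unit cube contains more than $N^{o(1)}$ of them.
\item[(H2)] The range $\tau$ and the vectors $z_i$ are bounded uniformly in $i$ and $N$.
\item[(H3)] The family $(y_i)$ has an envelope that does not depend on $N$.
\item[(H4)] The function $h$ is a residual factor: $\cov(\bar z)$ converges to a finite matrix $\Sigma$.
\end{enumerate}
\end{assumption}

Condition (H1) holds for balls in a lattice and for balls in almost every realization of a homogeneous Poisson process. By (H2) and (H3), the family $(z_i)$ also has an envelope independent of $N$, since passing from $y$ to $z$ reduces distances by at most $2\tau$.

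\begin{definition}\ttl{Linearization}\label{def:lin}
A scheme \emph{linearizes} if there are matrices $A,B$ such that, for every bounded continuous real function $g$,
\[
\E\big[\big(\bar x(t+1)-A\bar x(t)-B\bar w(t)\big)\,g(\bar y)\big]\to0 .
\]
\end{definition}

By (H4), $\bar z$ is uniformly integrable. The definition therefore says that every subsequential weak limit $(x^+,x,w)$ of $\bar z$ satisfies $\E[x^+\mid x,w]=Ax+Bw$. We make no claim about conditioning on an exact value of $\bar y$ at finite $N$, which weak convergence does not control.

\begin{problem}\ttl{Critical residual factor}\label{p1}
Determine the functions $h$ for which every scheme satisfying (H1)--(H4) linearizes.
\end{problem}

\subsection{A CLT for Mixing Fields with Small Variance}

We first show that a gradual cutoff has a small cost when covariances have finite range.

\begin{lemma}\ttl{Cost of a gradual cutoff}\label{lem:cut}
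Let $Q$ be a positive semidefinite matrix indexed by $\Z^d$, with finitely many nonzero entries and with $Q_{jk}=0$ for $|j-k|\ge3$. Write $\|\psi\|_Q^2=\psi^TQ\psi$. If $\phi:\Z^d\to[0,1]$ is $\lambda$-Lipschitz, then
\[
\|\phi\|_Q\le2\|\mathbf 1\|_Q+\lambda\sqrt{2\cdot5^d\tr Q}.
\]
\end{lemma}
\begin{proof}
For every $\psi$,
\[
\|\psi\|_Q^2=(\psi^2)^TQ\mathbf 1-\tfrac12\sum_{j,k}Q_{jk}(\psi_j-\psi_k)^2 .
\]
Since $|Q_{jk}|\le(Q_{jj}+Q_{kk})/2$, we have $\sum|Q_{jk}|\le5^d\tr Q$. Put $c_n=\|\phi^{2^n}\|_Q$, $s=\|\mathbf 1\|_Q$ and $e^2=2\cdot5^d\lambda^2\tr Q$. The function $\phi^{2^n}$ is $2^n\lambda$-Lipschitz, so the identity and Cauchy--Schwarz give
\[
c_n^2\le s\,c_{n+1}+4^ne^2 .
\]
The sequence $c_n$ is bounded. Hence $c=\sup_{n\ge0}2^{-n}c_n$ is finite and satisfies $c^2\le2sc+e^2$. It follows that $c_0\le c\le2s+e$.
\end{proof}

A mixing field has approximately finite range on every large scale, so we can apply this lemma repeatedly. Let $\chi(x)=\prod_{a=1}^d(1-|x_a|)_+$. For a field $X$ and an integer $\ell\ge1$, define
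\[
Y_j^\ell=\sum_k\chi(k/\ell-j)X_k,\qquad V(\ell)=\sum_{j\in\Z^d}\var Y_j^\ell .
\]
The field $Y^\ell$ has the same sum as $X$. If $X$ has envelope $\varrho$, then $Y^\ell$ has $\varrho^*(3)\le\varrho(\ell)$.

\begin{lemma}\ttl{Localization of variance}\label{lem:loc}
Given $d\ge1$, an envelope $\varrho$ and $\epsilon\in(0,1)$, there are integers $\ell_0,M\ge2$ and a constant $C$ such that every field $X$ with envelope $\varrho$ and sum $W$ satisfies
\[
V(\ell)\le C\var W+C\ell^{-2+\epsilon}\sum_k\var X_k,\qquad \ell=\ell_0,\ \ell_0M,\ \ell_0M^2,\dots
\]
\end{lemma}
\begin{proof}
Suppose $\varrho(\ell)\le1/2$. Let $\Gamma$ be the covariance matrix of $Y=Y^\ell$, let $D$ be its diagonal, and let $\Gamma'$ retain only the entries with $|j-k|\ge3$.

To bound $\Gamma'$, take auxiliary independent fair bits $\omega_j$ and set
\[
I=\{j:\omega_j=1\},\qquad I'=\{k:\omega_l=0\text{ whenever }|l-k|\le2\}.
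\]
These sets are at distance at least $3$. The probability that $j\in I$ and $k\in I'$ is $2^{-1-5^d}$ if $|j-k|\ge3$, and zero otherwise. Thus, for every real vector $u$,
\[
|u^T\Gamma'u|=2^{1+5^d}\Big|\E_\omega\cov\Big(\sum_{j\in I}u_jY_j,\sum_{k\in I'}u_kY_k\Big)\Big|\le K_1\varrho(\ell)\,u^TDu,
\]
by Proposition~\ref{prop:known}(i) with $p=2$. Here $K_1$ depends only on $d$. The matrix $Q=\Gamma-\Gamma'+K_1\varrho(\ell)D$ therefore meets the hypotheses of Lemma~\ref{lem:cut}, and
\[
\Gamma\preceq Q,\qquad \|\mathbf 1\|_Q^2\le\var W+2K_1\varrho(\ell)V(\ell),\qquad \tr Q\le(1+K_1)V(\ell).
\]

For an integer $M\ge2$ and $J\in\Z^d$, put $\phi^J_j=\chi(j/M-J)$. Linear interpolation in each coordinate gives $Y^{M\ell}_J=\sum_j\phi^J_jY_j$, so $\var Y^{M\ell}_J\le\|\phi^J\|_Q^2$. As $J$ runs through one residue class modulo $3$, the supports of the $\phi^J$ are at mutual distance at least $3$. These functions are thus $Q$-orthogonal. Their sum takes values in $[0,1]$ and is $(d/M)$-Lipschitz. Applying Lemma~\ref{lem:cut} to each of the $3^d$ classes yields
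\[
V(M\ell)\le K\var W+K\big(\varrho(\ell)+M^{-2}\big)V(\ell),
\]
where $K$ depends only on $d$.

Choose $M$ with $M^\epsilon\ge2K$, and then $\ell_0$ with $\varrho(\ell_0)\le M^{-2}$. For $\ell\ge\ell_0$, the coefficient of $V(\ell)$ is at most $M^{-2+\epsilon}\le1/2$. Iteration gives
\[
V(\ell_0M^n)\le2K\var W+M^{(-2+\epsilon)n}V(\ell_0).
\]
Finally, $V(\ell_0)\le\ell_0^d\sum_k\var X_k$ by Cauchy--Schwarz.
\end{proof}

In a heterogeneous field, a single piece $Y_j^\ell$ may carry much of the variance. We handle this by induction on the scale, propagating a moment bound and asymptotic normality together.

\begin{definition}\ttl{Tame families}
Let $\Sc_L$ be sets of centered random variables, indexed by a parameter $L\to\infty$. They are \emph{tame at scale $s_L>0$} if the following hold.
\begin{enumerate}
\item[(T1)] There is $\delta>0$ such that, for every $p\ge3$, some $C_p$ and all large $L$,
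\[
\|W\|_p\le C_p\big(\|W\|_2+s_LL^{-\delta}\big)\qquad\text{for all }W\in\Sc_L .
\]
\item[(T2)] For all $u\in\R$ and $K<\infty$, $\err_u(W/s_L)\to0$ uniformly over $W\in\Sc_L$ with $\|W\|_2\le Ks_L$.
\end{enumerate}
\end{definition}

\begin{lemma}\ttl{Passing to a larger scale}\label{lem:boot}
Let $\Xc_L$ be sets of fields on $\Z^d$, $d\ge1$, with a common envelope $\varrho$ and with $\var X_k\le v_L$. Assume that each $\Xc_L$ is closed under sitewise multiplication by deterministic weights in $[0,1]$. Let $\Sc_L(\gamma)$ consist of the sums of its fields of diameter at most $L^\gamma$. Suppose that $0<\gamma<\gamma'$ and that, for some $\eta>0$ and all large $L$,
\begin{equation}\label{eq:step}
v_LL^{d\gamma'-2\gamma}\le s_L^2L^{-\eta}.
\end{equation}
If $\Sc_L(\gamma)$ is tame at scale $s_L$, then so is $\Sc_L(\gamma')$.
\end{lemma}
\begin{proof}
By rescaling, assume $s_L=1$. Choose $0<\epsilon<\min\{1,\gamma\}$ with $(2-\epsilon)(\gamma-\epsilon)\ge2\gamma-\eta/2$. For large $L$, take $\ell$ allowed by Lemma~\ref{lem:loc} with $L^{\gamma-\epsilon}\le\ell\le ML^{\gamma-\epsilon}$. Decompose $W\in\Sc_L(\gamma')$ as $\sum_jY_j$ with $Y=Y^\ell$, and put $V_I=\sum_{j\in I}\var Y_j$. By Lemma~\ref{lem:loc} and~\eqref{eq:step},
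\begin{equation}\label{eq:V}
V_{\Z^d}\le C\big(\var W+L^{-\eta/2}\big).
\end{equation}
For fixed $m$ and large $L$, the sum of the $Y_j$ over any cube of side at most $m$ belongs to $\Sc_L(\gamma)$, because $(m+2)\ell\le L^\gamma$.

\emph{Proof of (T1).} At most $CL^{d\gamma'}$ of the $Y_j$ are nonzero, and each obeys (T1) with the exponent $\delta$ of $\Sc_L(\gamma)$. For $p\ge\max\{3,2d\gamma'/\delta\}$, Proposition~\ref{prop:known}(i) gives
\begin{equation}\label{eq:mom}
\Big\|\sum_{j\in I}Y_j\Big\|_p\le C\big(V_I^{1/2}+L^{d\gamma'/p-\delta}\big)\le C\big(V_I^{1/2}+L^{-\delta/2}\big)
\end{equation}
for every $I$. With~\eqref{eq:V}, this proves (T1) with exponent $\min\{\delta/2,\eta/4\}$ for large $p$, and hence for all $p$.

\emph{Proof of (T2).} Fix $u$, and let $\|W\|_2\le K$, so that $V_{\Z^d}\le C$. Fix an integer $m\ge3$. Below, $C$ does not depend on $m$, and $o(1)$ refers to $L\to\infty$ with $m$ fixed, uniformly in $W$.

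For $c\in\{0,\dots,m-1\}$, let $I_c$ be the set of indices with some coordinate congruent to $c$ or $c+1$ modulo $m$. Each index lies in at most $2d$ of these sets, so $V_{I_c}\le C/m$ for some $c$. Put $W'=\sum_{j\notin I_c}Y_j$. Then $\|W-W'\|_2\le Cm^{-1/2}$, and consequently
\[
\err_u(W)\le\err_u(W')+Cm^{-1/2}.
\]

The complement of $I_c$ consists of cubes at mutual distance at least $3$. Call such a cube $I$ heavy if $V_I\ge1/m$, and make each heavy cube a group by itself. Pack the other cubes greedily into light groups $I$ with $V_I\le2/m$, all but at most one of which have $V_I\ge1/m$. There are at most $Cm$ groups. Let $W_I$ denote their sums.

Each group has maximal correlation at most $\varrho(\ell)=o(1)$ with the union of the others. Hence
\[
\E e^{\mathrm iuW'}=\prod_I\E e^{\mathrm iuW_I}+o(1),\qquad \var W'=\sum_I\var W_I+o(1),
\]
and so $\err_u(W')\le\sum_I\err_u(W_I)+o(1)$. A heavy sum lies in $\Sc_L(\gamma)$ and has bounded variance, so it contributes $o(1)$ by hypothesis. By~\eqref{eq:mom}, the light groups contribute at most
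\[
|u|^3\sum_{I\text{ light}}\E|W_I|^3\le C\sum_{I\text{ light}}V_I^{3/2}+o(1)\le Cm^{-1/2}+o(1).
\]
Letting $L\to\infty$ and then $m\to\infty$ proves (T2).
\end{proof}

\begin{theorem}\ttl{CLT above variance $L^{d-2}$}\label{thm:clt}
Fix $d\ge1$, an envelope $\varrho$ and $\epsilon>0$. Let $b_L>0$, and let $\Sc_L$ consist of the sums of all fields on $\Z^d$ with envelope $\varrho$, diameter at most $L$ and $|X_k|\le b_L$. If
\[
s_L^2\ge b_L^2\,L^{(d-2)_++\epsilon},
\]
then $\Sc_L$ is tame at scale $s_L$. In particular, if $W_L\in\Sc_L$ and $\var W_L\ge b_L^2L^{(d-2)_++\epsilon}$, then $W_L/\sqrt{\var W_L}\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}
\begin{proof}
We may assume $\epsilon<1$. Let $\Xc_L$ contain all fields with envelope $\varrho$ and bound $b_L$, and put $v_L=b_L^2$. For $\gamma_0=\epsilon/(4d)$, each $W\in\Sc_L(\gamma_0)$ satisfies
\[
|W|\le2^db_LL^{\epsilon/4}\le2^ds_LL^{-\epsilon/4},
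\]
so this family is tame. If $\gamma<\gamma'\le1$ and $\gamma'-\gamma\le\epsilon/(2d)$, then
\[
d\gamma'-2\gamma=(d-2)\gamma+d(\gamma'-\gamma)\le(d-2)_++\epsilon/2 .
\]
Thus~\eqref{eq:step} holds with $\eta=\epsilon/2$, and finitely many applications of Lemma~\ref{lem:boot} reach $\gamma=1$. The last assertion is (T2) with $s_L=\|W_L\|_2$.
\end{proof}

\subsection{Linearity Above the Threshold}

\begin{theorem}\ttl{Linearization above $N^{-2/d}$}\label{thm:lin}
Assume (H1)--(H4) and
\begin{equation}\label{eq:crit}
\liminf_{N\to\infty}\frac{\log h(N)}{\log N}>-\frac2d .
\end{equation}
Then $\bar z\xrightarrow{d}\mathcal N(0,\Sigma)$. The scheme linearizes with $[A\ \ B]=\Sigma_{+y}\Sigma_{yy}^\dagger$, where $\Sigma_{+y}=\lim\cov(\bar x(t+1),\bar y)$ and $\Sigma_{yy}=\lim\cov(\bar y)$.
\end{theorem}
\begin{proof}
Fix a vector $\theta$, and add up the variables $\theta^T(z_i-\E z_i)$, $i\in\mathcal I_N$, within each unit cube. This gives fields with a common envelope and with bound $b=N^{o(1)}$. For any $\epsilon>0$, their diameter is eventually at most $L=N^{1/d+\epsilon}$. If $\epsilon$ is small, \eqref{eq:crit} gives $Nh(N)\ge b^2L^{d-2+\epsilon}$ for large $N$.

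Apply Theorem~\ref{thm:clt} with $s_L^2=Nh(N)$. By (T2) and (H4), $\E e^{\mathrm i\theta^T\bar z}\to e^{-\theta^T\Sigma\theta/2}$. The limit is therefore Gaussian, and its regression matrix is $\Sigma_{+y}\Sigma_{yy}^\dagger$.
\end{proof}

If states and noises at time $t$ are independent, then $\Sigma_{yy}$ is block diagonal, and $A,B$ are the matrices $\mathbf A_\infty(t),\mathbf B_\infty(t)$ of~\cite{AAN}. The theorem covers the surface-order factor $N^{-1/d}$ from the Introduction in every dimension $d\ge2$.

\subsection{Arbitrary Dynamics At and Below the Threshold}

To show that~\eqref{eq:crit} is necessary, we hide a random vector beneath noise whose total is zero. The divergence of independent edge variables would hide a vector of variance $o(L^{d-2})$. To reach $L^{d-2+o(1)}$, we add weak edges of all dyadic lengths.

We work on the torus $\Z_L^d$, $L\ge2$. Two subsets are \emph{separated} if they are disjoint and no nearest-neighbor edge joins them.

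\begin{lemma}\ttl{Nearly local Gaussian noise with zero sum}\label{lem:gauss}
For $\alpha\in(0,1]$ there is a centered Gaussian family $(G_k)_{k\in\Z_L^d}$ such that:
\begin{enumerate}
\item[(i)] $\sum_kG_k=0$ and $\var G_k\le4d$;
\item[(ii)] on zero-sum vectors, its covariance matrix $\Lambda$ is at least $\alpha L^{\alpha-2}$;
\item[(iii)] linear combinations over two separated sets have correlation at most $16\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lfloor\log_2L\rfloor$, $a_0=1$, and $a_n=\alpha((1+\alpha)/4)^n$ for $n\ge1$. Write
\[
\nabla_vf(k)=f(k+v)-f(k),\qquad \Delta_vf(k)=f(k+v)-2f(k)+f(k-v).
\]
With $e$ ranging over the $d$ coordinate vectors, define the covariance by
\[
f^T\Lambda g=\Ec(f,g)=\sum_{n=0}^ma_n\sum_e\langle\nabla_{2^ne}f,\nabla_{2^ne}g\rangle .
\]
Since $\Ec(\mathbf 1,\mathbf 1)=0$ and $a_n\le2^{-n}$, part (i) follows.

The eigenvalue of $\Lambda$ at frequency $\xi$ is $\sum_{n,e}a_n(2-2\cos(2^n\xi_e))$. If $\xi\ne0$, some coordinate has $2\pi/L\le|\xi_e|\le\pi$, and then $2^n|\xi_e|\in(\pi/2,\pi]$ for some $0\le n\le m$. The eigenvalue is thus at least $2a_n\ge2a_m$. Since $1+\alpha\ge2^\alpha$, we have $2a_m\ge\alpha L^{\alpha-2}$. This proves (ii).

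For (iii), put $D_n=\sum_e\|\nabla_{2^ne}f\|^2$. The parallelogram law gives $\|\Delta_vf\|^2=4\|\nabla_vf\|^2-\|\nabla_{2v}f\|^2$. Therefore, for every $f$,
\begin{equation}\label{eq:second}
\sum_{n=1}^ma_n\sum_e\|\Delta_{2^ne}f\|^2\le4a_1D_1+\sum_{n=2}^m(4a_n-a_{n-1})D_n\le8\alpha\,\Ec(f,f).
\end{equation}
Here we used $4a_1\le2\alpha$, $D_1\le4D_0$, and $4a_n-a_{n-1}\le4\alpha a_n$ for $n\ge2$.

Now let $f,g$ have separated supports, and let $F,H$ be their pointwise absolute values. The term $n=0$ of $\Ec(f,g)$ vanishes. If $F(k)H(k+v)\ne0$, then $F(k+v)=H(k)=0$, so
\[
\Delta_vF(k+v)\ge F(k),\qquad \Delta_vH(k)\ge H(k+v).
\]
By Cauchy--Schwarz, $\sum_kF(k)H(k+v)\le\|\Delta_vF\|\,\|\Delta_vH\|$, and the same holds with $F,H$ exchanged. As $\langle f,g\rangle=0$, we obtain
\[
|\langle\nabla_vf,\nabla_vg\rangle|\le2\|\Delta_vF\|\,\|\Delta_vH\| .
\]
Sum over $v=2^ne$, $n\ge1$, with weights $a_n$, and apply~\eqref{eq:second} to $F$ and $H$. Taking absolute values does not increase $\Ec$, so $|\Ec(f,g)|\le16\alpha\sqrt{\Ec(f,f)\Ec(g,g)}$.
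\end{proof}

\begin{lemma}\ttl{Hiding a random vector}\label{lem:hide}
Let $d\ge2$, $q\ge1$ and $1\le\sigma_L\le L^{(d-2)/2+o(1)}$. There are $\epsilon_L\to0$ such that, for all large $L$ and every random vector $Z\in[-1,1]^q$, one can construct $X_k\in[-\log L,\log L]^q$, $k\in\Z_L^d$, with the following properties:
\begin{enumerate}
\item[(i)] $\|\sum_kX_k-\sigma_LZ\|_2\le1/L$;
\item[(ii)] subfamilies on separated sets have maximal correlation at most $\epsilon_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\eta_L\ge0$ tending to zero with $\sigma_L^2\le L^{d-2+\eta_L}$, and put $\alpha=\eta_L+(\log L)^{-1/2}$. Let $G_k\in\R^q$ be formed from $q$ independent copies of the family in Lemma~\ref{lem:gauss}, independent of $Z$. Set
\[
\tilde X_k=G_k+\sigma_LL^{-d}Z,
\]
so that $\sum_k\tilde X_k=\sigma_LZ$. Obtain $X_k$ by clipping each coordinate to $[-\log L,\log L]$. Gaussian tails give $\|X_k-\tilde X_k\|_2\le e^{-c\log^2L}$ for some $c>0$ and large $L$, which proves (i). It suffices to prove (ii) for $\tilde X$.

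Let $I,I'$ be separated. We may assume that $I$ contains at most half of the sites. There is then a zero-sum function $u$ with $u=1$ on $I$ and $|u_k|\le1$ everywhere. On $I$, the family $\tilde X$ agrees with $G+\sigma_LL^{-d}uZ$. Apply $\Lambda^{-1/2}$, on the zero-sum subspace, to each of the $q$ components of the latter. Given $Z$, the result is Gaussian with identity covariance. Its mean vanishes except in the $q$ coordinates along $\Lambda^{-1/2}u$. These have law $\mathcal N(\kappa Z,\mathrm{Id}_q)$, where
\[
\kappa^2=\sigma_L^2L^{-2d}\|\Lambda^{-1/2}u\|^2\le\frac{\sigma_L^2L^{2-d}}{\alpha L^\alpha}\le\sqrt{\log L}\;e^{-\sqrt{\log L}}\to0 .
\]
The pointwise infimum of the densities of $\mathcal N(\kappa z,\mathrm{Id}_q)$ over $z\in[-1,1]^q$ thus has mass tending to $1$. Consequently, the law of $(\tilde X_k)_{k\in I}$ given $Z=z$ can be written as $(1-p_L)\nu+p_L\nu_z$. Here $\nu,\nu_z$ are probability measures, $\nu$ does not depend on $z$, and $p_L\to0$ does not depend on $I$ or on the law of $Z$.

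Let $F,H$ be centered, unit-variance functions of the variables on $I$ and $I'$, respectively. Then
\[
\var\big(\E[F\mid Z]\big)=p_L^2\var\Big(\int F\,d\nu_Z\Big)\le p_L^2\,\E\!\int F^2d\nu_Z\le p_L .
\]
Given $Z$, the two subfamilies are jointly Gaussian. By Lemma~\ref{lem:gauss}(iii) and Proposition~\ref{prop:known}(ii)--(iii), their conditional maximal correlation is at most $16\alpha$. Hence
\[
|\cov(F,H)|\le\big|\E\cov(F,H\mid Z)\big|+\big|\cov(\E[F\mid Z],\E[H\mid Z])\big|\le16\alpha+\sqrt{p_L}.\qedhere
\]
\end{proof}

We next store such a family in the initial conditions of the uncoupled, noise-free subsystems
\begin{equation}\label{eq:quad}
x_i(t+1)=f(x_i(t)),\qquad f(x)=2x^2-1,\qquad x_i(0)\in[-1,1].
\end{equation}

\begin{proposition}\ttl{Realization by quadratic maps}\label{prop:real}
Let $d\ge2$, $T\ge1$ and $0<s_L\le L^{(d-2)/2+o(1)}$. There are $\epsilon_L\to0$ with the following property. For all large $L$ and every centered random vector $Z\in[-1,1]^{T+1}$, there is a network~\eqref{eq:quad} with $T+1$ subsystems in each lattice unit cube of $[0,L)^d$, whose trajectories have $\varrho^*(3)\le\epsilon_L$, and
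\begin{equation}\label{eq:real}
\Big\|\Big(\sum_i\big(x_i(t)-\E x_i(t)\big)\Big)_{t=0}^T-s_LZ\Big\|_2\le\frac{s_L}{L}.
\end{equation}
\end{proposition}
\begin{proof}
Let $f^t$ be the $t$-th iterate of $f$, and define
\[
\Psi(u_0,\dots,u_T)=\Big(\sum_{a=0}^Tf^t(u_a)\Big)_{t=0}^T .
\]
The polynomials $(f^t)'$ have distinct degrees $2^t-1$, so they are linearly independent. The Jacobian of $\Psi$ is therefore nonzero at some $u^*\in(-1,1)^{T+1}$. For some $c>0$, $\Psi$ has a local inverse from $\Psi(u^*)+[-c,c]^{T+1}$ into $(-1,1)^{T+1}$.

Apply Lemma~\ref{lem:hide} with $q=T+1$ and $\sigma_L=\max\{1,c^{-1}s_L\log L\}$. Attach $T+1$ subsystems to each $k\in\Z_L^d$, with initial states
\[
\Psi^{-1}\big(\Psi(u^*)+(s_L/\sigma_L)X_k\big).
\]
The vector of population sums at times $0,\dots,T$ is a constant plus $(s_L/\sigma_L)\sum_kX_k$. Centering does not increase the $L^2$ norm, so~\eqref{eq:real} follows.

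To place the subsystems, send each coordinate $n\in\{0,\dots,L-1\}$ of $k$ to $2n$ if $n<L/2$, and to $2(L-n)-1$ otherwise. Put the subsystems of $k$ in the half-open unit cube with this corner. The map is a bijection that sends neighbors on the torus to corners at distance at most $2$. Two sets of subsystems at distance at least $3$ thus come from separated sets of sites. Each trajectory is a function of the corresponding $X_k$, so Lemma~\ref{lem:hide}(ii) gives the mixing bound.
\end{proof}

\begin{theorem}\ttl{Arbitrary dynamics at and below $N^{-2/d}$}\label{thm:univ}
Let $d\ge2$, and suppose that~\eqref{eq:crit} fails. For every $T\ge1$ and every bounded centered real process $Z(0),\dots,Z(T)$, there is a scheme of networks~\eqref{eq:quad} that satisfies (H1)--(H4) at all times $t<T$ and for which
\[
\big(\bar x(0),\dots,\bar x(T)\big)\to\big(Z(0),\dots,Z(T)\big)\quad\text{in }L^2 .
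\]
Consequently, every scheme satisfying (H1)--(H4) with a given $h$ linearizes if and only if $h$ satisfies~\eqref{eq:crit}.
\end{theorem}
\begin{proof}
Restrict $N$ to a sequence along which $h(N)\le N^{-2/d+o(1)}$ and the integers $L=\lfloor(N/(T+1))^{1/d}\rfloor$ are distinct and large. Let $K>0$ bound $|Z|$. Apply Proposition~\ref{prop:real} to $Z/K$, with $s_L=K\sqrt{Nh(N)}\le L^{(d-2)/2+o(1)}$. Bring the population up to $N$ by adding deterministic subsystems in $[0,L+1)^d$, at most $T+1$ per lattice unit cube. Let $\mathcal I_N$ be the whole network.

Conditions (H1) and (H2) are immediate. The network has $\varrho^*(r)\le\epsilon_L$ for $r\ge3$, and $\varrho^*(r)=0$ for $r>L+1$. Hence $\sup_N\varrho^*(r)\to0$ as $r\to\infty$, which is (H3). Estimate~\eqref{eq:real} gives the stated convergence, and with it (H4).

For the last assertion, take $Z(0)$ uniform on $[-1,1]$ and $Z(1)=Z(0)^2-1/3$. The resulting scheme does not linearize at $t=0$. The converse is Theorem~\ref{thm:lin}.
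\end{proof}

This solves Problem~\ref{p1}. For example, in $\R^3$ with $h(N)=N^{-2/3}$, the average of uncoupled quadratic maps can asymptotically obey the chaotic cubic law $\bar x(t+1)=4\bar x(t)^3-3\bar x(t)$ for any prescribed number of steps. This happens although the variance of the population sum diverges, and although the maximal correlation between any two groups of subsystems at distance at least $3$ tends to zero.

\section{Critical Residual Factor for Concentric Balls}

\subsection{Problem Formulation}

The networks of Theorem~\ref{thm:univ} change with $N$. In~\cite[Sec.~5]{AAN}, one infinite network is fixed and the averaging region grows. Accordingly, call a scheme \emph{concentric} if it uses a single network and all the sets $\{i:\|r_i\|\le R\}$, whose sizes satisfy $N_R/R^d\to c\in(0,\infty)$. Condition (H4) then holds as $R\to\infty$ through all real radii.

\begin{problem}\ttl{Critical power for concentric balls}\label{p2}
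Determine the exponents $a\in[0,1)$ for which every concentric scheme satisfying (H1)--(H4) with $h(N)=N^{-a}$ linearizes.
\end{problem}

In a concentric scheme, (H4) already bounds the cost of a cut along any centered sphere. Only cuts in the other $d-1$ directions remain to be paid for, which lowers the critical variance from $R^{d-2}$ to $R^{d-3}$ when $d\ge3$.

\subsection{Linearity Above the Threshold}

\begin{theorem}\ttl{Linearization above $N^{-3/d}$}\label{thm:ball}
Consider a concentric scheme satisfying (H1)--(H4). Assume that $Nh(N)$ is nondecreasing and
\[
\liminf_{N\to\infty}\frac{\log h(N)}{\log N}>-\min\Big\{\frac3d,1\Big\}.
\]
Then the conclusions of Theorem~\ref{thm:lin} hold.
\end{theorem}
\begin{proof}
Put $s_R^2=N_Rh(N_R)$. For some $\epsilon\in(0,1)$ and all large $R$, we have $s_R^2\ge R^{(d-3)_++\epsilon}$. Fix $\theta$. For $0\le k\le\lfloor R\rfloor$, let $U_k$ be the sum of $\theta^T(z_i-\E z_i)$ over the subsystems with $k\le\|r_i\|<k+1$ and $\|r_i\|\le R$.

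By grouping, $(U_k)$ is a field on $\Z$ with an envelope independent of $R$. Each $U_k$ is a difference of sums over two balls of radius at most $R$. Condition (H4) and the monotonicity of $Nh(N)$ thus give $\var U_k\le Cs_R^2$. We apply Lemma~\ref{lem:boot} in dimension one, with $L=R$, $v_R=Cs_R^2$ and
\[
\Xc_R=\{(\phi_kU_k)_k:0\le\phi_k\le1\}.
\]
Condition~\eqref{eq:step} holds whenever $\gamma'\le3\gamma/2$. It therefore suffices to show that $\Sc_R(\gamma_0)$ is tame for $\gamma_0=\epsilon/8$.

An element of $\Sc_R(\gamma_0)$ is a weighted sum over a spherical shell of thickness $w\le R^{\gamma_0}+1$. We flatten this shell. For $r\in\R^d$, let $\xi_1\ge\dots\ge\xi_d$ be the absolute values of its coordinates, and put $\pi(r)=(\xi_2,\dots,\xi_d)$. This map is $1$-Lipschitz. Suppose that two points of the shell, with sorted coordinates $\xi$ and $\xi'$, have images in the same unit cube. Since $\|\xi\|\le\sqrt d\,\xi_1$, and likewise for $\xi'$,
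\[
|\xi_1^2-\xi_1'^2|\le w(\|\xi\|+\|\xi'\|)+\sum_{a\ge2}(\xi_a+\xi_a')\le(\sqrt d\,w+d)(\xi_1+\xi_1').
\]
Hence $|\xi_1-\xi_1'|\le\sqrt d\,w+d$. The part of the shell mapped to a unit cube is thus covered by $O(R^{\gamma_0})$ unit cubes. By (H1), it contains at most $R^{\gamma_0+o(1)}$ subsystems.

Grouping by $\pi$ now represents each element of $\Sc_R(\gamma_0)$ as the sum of a field on $\Z^{d-1}$. These fields have a common envelope, diameter at most $R$, and bound $b_R=R^{2\gamma_0}$ for large $R$. Since $s_R^2\ge b_R^2R^{(d-3)_++\epsilon/2}$, Theorem~\ref{thm:clt} in dimension $d-1$ shows that $\Sc_R(\gamma_0)$ is tame.

Hence $\Sc_R(1)$ is tame. It contains $s_R\theta^T\bar z$, and we conclude as in Theorem~\ref{thm:lin}.
\end{proof}

In dimensions two and three, this covers every $a\in[0,1)$. In higher dimensions the remaining exponents admit counterexamples.

\subsection{Nonlinearity At and Below the Threshold}

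\begin{theorem}\ttl{Sharpness of $N^{-3/d}$}\label{thm:ballneg}
Let $d\ge4$ and $3/d\le a<1$. There is a concentric scheme with dynamics~\eqref{eq:quad} that satisfies (H1)--(H4) at $t=0$ with $h(N)=N^{-a}$ and does not linearize.
\end{theorem}
\begin{proof}
Put $\beta=d(1-a)\in(0,d-3]$. Let $Z_L\in\R^2$ take the values $(1,1)$, $(-1,1)$ and $(0,-1)$ with probabilities $1/(4L)$, $1/(4L)$ and $1/(2L)$, and let it be zero otherwise. Then
\[
\E Z_L=0,\qquad \cov Z_L=\tfrac1L\operatorname{diag}(\tfrac12,1),\qquad \E[Z_L(0)^2Z_L(1)]=\tfrac1{2L}.
\]
For every $L\ge L_0$, with $L_0$ large, apply Proposition~\ref{prop:real} to $Z_L$ in dimension $d-1$, with $T=1$ and $s_L=L^{\beta/2}$. Take these networks, together with their vectors $Z_L$, to be independent. Place the $L$-th network on the sphere of radius $2\sqrt d\,L$ by the map
\[
y\mapsto\big(y,\sqrt{4dL^2-\|y\|^2}\big),\qquad y\in[0,L)^{d-1}.
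\]
This map multiplies distances by a factor between $1$ and $\sqrt d$. The union has boundedly many subsystems in each unit cube. With $n=\lfloor R/(2\sqrt d)\rfloor$, we have $N_R\sim2n^d/d$ and $N_Rh(N_R)\sim cn^\beta$ for some $c>0$. Thus the scheme is concentric and satisfies (H1) and (H2).

Consider two sets at distance at least $r\ge3\sqrt d$. Within the $L$-th network their maximal correlation is at most $\epsilon_L$, and it is zero if $r>\sqrt d\,L$. Proposition~\ref{prop:known}(iii) gives (H3).

The errors in~\eqref{eq:real} are independent and centered, and $n^{-\beta}\sum_{L\le n}L^{\beta-2}\to0$. Hence $\sqrt c\,(\bar x(0),\bar x(1))$ differs by $o(1)$ in $L^2$ from
\[
\zeta_n=n^{-\beta/2}\sum_{L=L_0}^nL^{\beta/2}Z_L .
\]
By independence, $\zeta_n$ has bounded fourth moments, and
\[
\cov\zeta_n\to\tfrac1\beta\operatorname{diag}(\tfrac12,1),\qquad \E[\zeta_n(0)^2\zeta_n(1)]\to\tfrac1{3\beta}.
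\]
This proves (H4), and every subsequential weak limit $\zeta$ has these limiting moments. If $\E[\zeta(1)\mid\zeta(0)]$ were linear, it would vanish, because the components are uncorrelated. That contradicts $\E[\zeta(0)^2\zeta(1)]>0$.
\end{proof}

Theorems~\ref{thm:ball} and~\ref{thm:ballneg} show that the answer to Problem~\ref{p2} is $a<3/d$, in every dimension $d\ge2$.

\section{Conclusions}

Under Assumption~\ref{as}, linearization by spatial averaging tolerates polynomially small residual factors, down to a threshold set by the dimension. For general schemes the threshold is $N^{-2/d}$, and at or below it any bounded centered process can emerge over a fixed horizon. For one network and concentric balls, a factor $N^{-a}$ with $0\le a<1$ guarantees linearity exactly when $a<3/d$. These are worst-case thresholds over all mixing rates and initial laws. Finite-range dependence permits any positive power of $N$ as the variance~\cite{Ja}, and we leave open how the threshold depends on a prescribed mixing rate.

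\begin{thebibliography}{99}
\bibitem{AAN} S.~Ahmed, H.~F. Ahmed and E.~Nozari. On the emergence of linear behavior in large-scale dynamical systems via spatial averaging. arXiv preprint, September 2025.
\bibitem{BYY} B.~B{\l}aszczyszyn, D.~Yogeshwaran and J.~E. Yukich. Limit theory for geometric statistics of point processes having fast decay of correlations. \emph{Ann. Probab.} 47, 2019.
\bibitem{Br92} R.~C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{J. Theoret. Probab.} 5, 1992.
\bibitem{Br05} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 2005.
\bibitem{BT} R.~C. Bradley and C.~Tone. A central limit theorem for non-stationary strongly mixing random fields. \emph{J. Theoret. Probab.} 30, 2017.
\bibitem{BS} W.~Bryc and W.~Smole\'nski. Moment conditions for almost sure convergence of weakly correlated random variables. \emph{Proc. Amer. Math. Soc.} 119, 1993.
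\bibitem{CR} F.~Coppini and W.~M. Ruszel. Gaussian fluctuations of differential observables of stationary lattice fields. arXiv:2610.04452.
\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch and B.~Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{FL} D.~Flimmel and L.~Lotz. Decorated lattices: hyperuniformity and limit theorems. arXiv:2611.20213.
\bibitem{Ha} Y.~Hafouta. Convergence rates in the functional CLT for $\alpha$-mixing triangular arrays. arXiv:2107.02234.
\bibitem{Ja} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 1988.
\bibitem{KR} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 1960.
\bibitem{KY} M.~Krishnapur and D.~Yogeshwaran. Stationary random measures: covariance asymptotics, variance bounds and central limit theorems. arXiv:2411.08848.
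\bibitem{MN} R.~Musina and A.~I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425.
\bibitem{Noz} E.~Nozari et al. Macroscopic resting-state brain dynamics are best described by linear models. \emph{Nat. Biomed. Eng.} 8, 2024.
\bibitem{Pe} M.~Peligrad. On the asymptotic normality of sequences of weak dependent random variables. \emph{J. Theoret. Probab.} 9, 1996.
\bibitem{UP} S.~Utev and M.~Peligrad. Maximal inequalities and an invariance principle for a class of weakly dependent random variables. \emph{J. Theoret. Probab.} 16, 2003.
\bibitem{VS} J.~Van Schaftingen. Reverse superposition estimates in Sobolev spaces. arXiv:2007.01742.
\end{thebibliography}

\end{document}
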